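\documentclass[12pt,a4paper]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}
{\nolinebreak\hfill\rule{2mm}{2mm}\end{trivlist}}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}

\title{\Large\scshape An Exact Threshold for Dominated Actions under the
Knowledge Gradient Policy for Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Knowledge Gradient (KG) policy for exponential family multi-armed bandits
can pull a dominated arm, one which has a lower mean than another arm and is
also better known. Edwards, Fearnhead and Glazebrook proved that this happens,
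for some discount rate and horizon, if rewards are bounded below. We give a
necessary and sufficient condition which covers every regular exponential
family. Each family has an explicit skewness index $\kappa\in[0,1]$. Over an
infinite horizon, there is a state in which KG pulls an arm with a lower mean
and at least three more observations than another if and only if the discount
rate exceeds $1/(1+\kappa)$. Finite horizons are treated in the same way. Below
the threshold, the total number of dominated actions has a deterministic bound.
We deduce that the Gaussian is the only family for which KG avoids dominated
actions both when observations are rewards and when they are costs. We also
determine which families with quadratic variance function admit dominated
actions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Bayesian multi-armed bandit (MAB) each pull of an arm earns a reward and
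also improves what is known about that arm. A good policy gives up some of the
first benefit only in return for more of the second. Since optimal policies
are expensive to compute, heuristics are widely used, and it is natural to ask
when a heuristic respects this principle. A pull is called \emph{dominated} if
some other arm has both a higher mean and a smaller effective sample size. The
monotonicity results of \citet{yu} imply that the Gittins index policy never
makes such a pull.

The knowledge gradient (KG) heuristic values an observation as though no
learning could follow it. It was developed for ranking and selection by
\citet{gupta} and \citet{frazier}, and was carried over to MABs by
\citet{rpf}. Difficulties arise when rewards are not Gaussian. \citet{rp} found
that KG can attach no value to an observation from an Exponential arm, and
\citet{ding} showed that the offline policy can then neglect an arm for ever.
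\citet{russo} give a related online example. Recent analyses such as those of
\citet{li} and \citet{yang} concern the offline Gaussian problem.

The closest work to ours is that of \citet{efg}, who identified dominated
actions as a defect of KG. Their main result (Theorem 6 of that paper) says
that if the reward support is bounded below, then KG takes a dominated action
for some state, discount rate and horizon. The proof uses states in which the
better arm has a knowledge gradient of zero. They note that Gaussian rewards
are free of the defect, and suggest without proof that it should arise when
the upper tail is much heavier than the lower. We know of no later extension
of their theorem. It leaves open which reward families are affected and how
patient the decision maker has to be.

We address both questions through a single number $\kappa$, the largest value
taken over the family by the skewness function of \citet{eberl}. Let $H$ be the
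weight which KG gives to the future. Our main result, Theorem \ref{thm:main},
is that KG can pull a dominated arm whose sample size exceeds that of the
dominating arm by three or more \emph{if and only if} $H\kappa>1$. This holds
for any number of arms and needs no condition on the support. Some gap between
the sample sizes is necessary for such an equivalence, although we do not know
that three is the smallest possible. Without any gap, the same threshold
separates problems in which dominated actions persist at arbitrarily large
sample sizes from those in which they cease.

Section \ref{sec:model} sets out the model and defines $\kappa$. The threshold
is established in Section \ref{sec:threshold}, where we also recover the
theorem of \citet{efg}, characterise the Gaussian family and evaluate the
threshold in examples. Section \ref{sec:safe} studies the families with
$\kappa=0$, and Section \ref{sec:conclusion} concludes.

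\section{Exponential family bandits and the KG policy}
\label{sec:model}

\subsection{Rewards and priors}

There are $k\ge2$ arms, a horizon $T\le\infty$ and a discount rate
$\gamma\in(0,1]$, with $\gamma<1$ if $T=\infty$. The model is as follows.

\begin{enumerate}
\item An arm with parameter $\theta$ gives rewards $Y$ with density
$e^{\theta y-\psi(\theta)}$ relative to a $\sigma$-finite measure whose support
$\Omega\subseteq\mathbb R$ has at least two points. The family is
\emph{regular}, meaning that $\Theta=\{\theta:\psi(\theta)<\infty\}$ is
non-empty and open. This is the usual condition for the linear updating of
means assumed in \cite{efg}; see \citet{dy}. The mean $m=\psi'$ is then an
increasing bijection from $\Theta$ to the interior $I$ of the convex hull of
$\Omega$ (\citet{brown}, Chapter 3). We write $\theta_\mu=m^{-1}(\mu)$ and
$Z=Y-m(\theta)$.

\item The parameters of the arms are independent. An arm is in state
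$(\mu,n)\in I\times(0,\infty)$ if its parameter has density
\begin{equation}
g(\theta)\propto e^{n\{\mu\theta-\psi(\theta)\}},\qquad\theta\in\Theta .
\end{equation}
We call $\mu$ the \emph{mean} and $n$ the \emph{weight} of the arm. In the
notation of \cite{efg}, $\Sigma=n\mu$. A reward $Y$ moves the state to
$(\mu^+,n+1)$, where $\mu^+=\mu+(Y-\mu)/(n+1)$.
\end{enumerate}

We use $E_\theta,P_\theta$ when $\theta$ is fixed, and $E_{\mu,n},P_{\mu,n}$
for the joint law of $(\theta,Y)$ in state $(\mu,n)$. The next two lemmas
collect standard tools. The integration by parts in the first goes back to
\citet{dy}.

\begin{lemma}\label{lem:parts}
In state $(\mu,n)$ the following hold.
\begin{enumerate}
\item[(a)] $Y$ is integrable, $E_{\mu,n}m(\theta)=\mu$ and
$E_{\mu,n}[m(\theta)\mid Y]=\mu^+$. If $p(\theta)=P_\theta(Y>c)$, then
$p'(\theta)=E_\theta[Z\ind\{Y>c\}]\ge0$ and
\begin{equation}\label{eq:parts}
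E_{\mu,n}\,p'(\theta)=nE_{\mu,n}[(m(\theta)-\mu)p(\theta)].
\end{equation}
\item[(b)] $E_{\mu,n}|m(\theta)-\mu|\to0$ as $n\to\infty$ with $\mu$ fixed.
\item[(c)] $|P_{\mu,n}(Y>c)-P_{\theta_\mu}(Y>c)|\le(2n)^{-1/2}$ for all $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $g$ is log-concave with mode $\theta_\mu$, and $g'=-n(m-\mu)g$. It
decays at least exponentially at an infinite end of $\Theta$. It tends to zero
at a finite end, because $\psi\to\infty$ there. Hence
$E_{\mu,n}|m-\mu|=2g(\theta_\mu)/n$ and $E_{\mu,n}m=\mu$. Applying the latter
to the posterior gives the conditional mean.

Differentiation under the integral gives the formula for $p'$. It is the
covariance of two nondecreasing functions of $Y$ and so is non-negative. As $p$
is bounded, integration by parts gives Eq.~(\ref{eq:parts}). With $c=0$ we see
that $E_\theta\max(Y,0)=p'+mp$ has finite prior expectation. So does $|m|$, and
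therefore $Y$ is integrable. This proves (a).

Let $K(\theta)=\psi(\theta)-\psi(\theta_\mu)-\mu(\theta-\theta_\mu)$, so that
$g=g(\theta_\mu)e^{-nK}$. Since $K$ and $K'$ vanish at $\theta_\mu$, Fatou's
lemma gives
\[
n/g(\theta_\mu)=\int e^{-nK(\theta_\mu+u/n)}\,du\to\infty ,
\]
which proves (b). Finally, $K(\theta)$ is the Kullback--Leibler divergence
$\mathrm{KL}(P_{\theta_\mu}\|P_\theta)$. By convexity and integration by parts,
\[
E_{\mu,n}K\le E_{\mu,n}[(\theta-\theta_\mu)(m-\mu)]=1/n .
\]
Pinsker's inequality bounds the difference in (c) by $E_{\mu,n}\sqrt{K/2}$,
and Jensen's inequality completes the proof.
\end{proof}

The orderings in the second lemma appear in the proofs of \citet{yu}; see also
\citet{shaked}. We include the short argument, which uses the crossing
criterion of \citet{karlin}.

\begin{lemma}\label{lem:order}
Let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz.
\begin{enumerate}
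\item[(a)] If $\varphi$ is nondecreasing, then $E_\theta\varphi(Y)$ is
nondecreasing in $\theta$ and $E_{\mu,n}\varphi(Y)$ is nondecreasing in $\mu$.
\item[(b)] $|E_\theta\varphi(Y)-E_{\theta'}\varphi(Y)|\le|m(\theta)-m(\theta')|$.
\item[(c)] If $\varphi$ is convex, then $E_{\mu,n}\varphi(Y)$ is nonincreasing
in $n$ and is at least $E_{\theta_\mu}\varphi(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both the reward laws and the priors have monotone likelihood ratios, which
gives (a). Applying (a) to $\{y\pm\varphi(y)\}/2$ gives (b).

For (c), suppose that two laws $P,Q$ have the same mean, and that $dQ/dP$ is at
most one on a bounded non-degenerate interval and at least one outside it. Then
$\int\varphi\,dQ\ge\int\varphi\,dP$ for convex $\varphi$. To see this, subtract
from $\varphi$ the affine function which agrees with it at the ends of the
interval.

First take $P=P_\theta$, and let $Q$ be the mixture of $P_{\theta_1}$ and
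$P_{\theta_2}$ with mean $m(\theta)$, where $\theta_1<\theta<\theta_2$. The
likelihood ratio is strictly convex and diverges at $\pm\infty$, so the
criterion applies. Thus $E_\theta\varphi(Y)$ is a convex function of
$m(\theta)$, and the lower bound follows from Jensen's inequality. Next let $P$
and $Q$ be the laws of $m(\theta)$ in states $(\mu,n')$ and $(\mu,n)$, where
$n<n'$. The ratio is proportional to $e^{(n'-n)K}$, which decreases and then
increases, diverging at both ends of $\Theta$. The criterion now gives
monotonicity in $n$.
\end{proof}

\subsection{KG scores}

At time $t$ the KG policy pulls an arm which maximises the score
$\mu_a+H\nu_a^{KG}$. Here
\begin{equation}
H=\sum_{j=1}^{T-t-1}\gamma^j,\qquad
\nu_a^{KG}=E_{\mu_a,n_a}\max(\mu_a^+,C_a)-\max(\mu_a,C_a),
\end{equation}
and $C_a=\max_{b\ne a}\mu_b$. Thus $H=\gamma/(1-\gamma)$ if $T=\infty$, and
$H=T-t-1$ if $\gamma=1$. An increasing affine transformation of the rewards
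leaves the choices of KG unchanged. All our results hold however ties are
broken.

Define
\begin{align}
U(\mu,n;x)&=E_{\mu,n}(\mu^+-x)_+\qquad(x\ge\mu),\notag\\
L(\mu,n;x)&=E_{\mu,n}(x-\mu^+)_+\qquad(x\le\mu),
\end{align}
where $z_+=\max(z,0)$. Then $\nu_a^{KG}$ equals $U(\mu_a,n_a;C_a)$ if
$\mu_a\le C_a$, and $L(\mu_a,n_a;C_a)$ if $\mu_a\ge C_a$. Both integrands are
convex in $Y$ and nonincreasing in $n$. By Lemma \ref{lem:order}, $U$ and $L$
are nonincreasing in $n$, and $U$ is nondecreasing in $\mu$.

\subsection{Dominance and skewness}

\begin{definition}
Arm $a$ dominates arm $b$ if $\mu_a>\mu_b$ and $n_a<n_b$. It does so with
margin $r$ if in addition $n_b\ge n_a+r$.
\end{definition}

The first part is the definition of \citet{efg}. If the arms start with equal
weights, a margin of $r$ means that the dominated arm has been pulled at least
$r$ more times.

For two arms with $\Delta=\mu_1-\mu_2>0$, let $\nu_1=L(\mu_1,n_1;\mu_2)$ and
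$\nu_2=U(\mu_2,n_2;\mu_1)$. These are the knowledge gradients they would have
in the absence of other arms. Explicitly,
\begin{align}
(n_1+1)\nu_1&=E_{\mu_1,n_1}\{\mu_1-Y-(n_1+1)\Delta\}_+,\label{eq:nu1}\\
(n_2+1)\nu_2&=E_{\mu_2,n_2}(Y-\mu_1-n_2\Delta)_+ .\label{eq:nu2}
\end{align}

\begin{lemma}\label{lem:reduce}
Suppose that arm $1$ dominates arm $2$.
\begin{enumerate}
\item[(a)] If $H(\nu_2-\nu_1)<\Delta$, then arm $2$ has a strictly lower score
than arm $1$, whatever the states of the other arms. It is enough to verify
this inequality with $n_1$ replaced by $n_2$.
\item[(b)] If $H(\nu_2-\nu_1)>\Delta$ and arms $2,\ldots,k$ are in the same
state, then every arm of maximal score is dominated by arm $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu_1\le C_1$ then $C_1=C_2$, and the monotonicity of $U$ gives
$\nu_2^{KG}\le\nu_1^{KG}$. Otherwise $C_2=\mu_1$ and $C_1\ge\mu_2$, so
$\nu_2^{KG}=\nu_2$ and $\nu_1^{KG}\ge\nu_1$. Raising $n_1$ cannot increase
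$\nu_1$. This proves (a). In (b) we have $\nu_1^{KG}=\nu_1$ and
$\nu_b^{KG}=\nu_2$ for all $b\ge2$.
\end{proof}

For $\theta\in\Theta$ and $d>0$ put
\begin{equation}\label{eq:S}
S_\theta(d)=\frac{E_\theta(Z-d)_+-E_\theta(-Z-d)_+}{d}
=1-\frac1d\int_{-d}^{d}P_\theta(Z>z)\,dz .
\end{equation}
The two expressions agree because $E_\theta Z=0$. This is the skewness function
which \citet{eberl} introduced in their study of expectiles. It compares the
two tails at equal distances from the mean.

\begin{definition}
The skewness index of the family is
$\kappa=\sup\{S_\theta(d):\theta\in\Theta,\ d>0\}$.
\end{definition}

Since $S_\theta(d)\le1$, and $S_\theta(d)\to0$ as $d\to\infty$, we have
$0\le\kappa\le1$. The index depends only on the reward distributions and does
not involve the priors.

\section{A threshold for dominated actions}
\label{sec:threshold}

\subsection{A necessary and sufficient condition}

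By Eqs.~(\ref{eq:nu1}) and (\ref{eq:nu2}), KG compares a lower tail of one
predictive distribution with an upper tail of another. The index $\kappa$
controls such comparisons only when $\theta$ is known. The following lemma is
the main step. It carries this control over to the predictive distribution,
with the same $\kappa$, at the cost of a contraction which does not depend on
the family.

\begin{lemma}\label{lem:key}
Let $\mu\in I$, $N>1$, $D\ge0$ and $\rho=(N-1)/(N+1)$. Then
\begin{equation}
E_{\mu,N}\{\rho(Y-\mu)-D\}_+\le E_{\mu,N}(\mu-Y-D)_++\kappa D .
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\{\rho(Y-\mu)>D\}$, and define the following functions of $\theta$:
\[
p=P_\theta(A),\qquad d=m(\theta)-\mu+D,\qquad
G=E_\theta(\mu-Y-D)_+=E_\theta(-Z-d)_+ .
\]
By Lemma \ref{lem:parts}(a), $p'=E_\theta[Z\ind_A]=-E_\theta[Z\ind_{A^c}]$.
Hence, for either sign of $d$,
\begin{equation}\label{eq:G1}
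G\ge E_\theta[(-Z-d)\ind_{A^c}]=p'-d(1-p).
\end{equation}
When $d\ge0$ we have a second bound, from the definition of $\kappa$ (or from
$E_\theta Z=0$ if $d=0$):
\begin{equation}\label{eq:G2}
G\ge E_\theta(Z-d)_+-\kappa d\ge E_\theta[(Z-d)\ind_A]-\kappa d
=p'-d(p+\kappa).
\end{equation}
It follows that, for every $\theta$,
\begin{equation}\label{eq:G3}
G\ge p'-d\min(1-p,\,p+\kappa)=p'-d(p+\kappa)+dw,
\end{equation}
where $w=(2p+\kappa-1)_+$. Indeed, for $d\ge0$ this is the better of
Eqs.~(\ref{eq:G1}) and (\ref{eq:G2}), while for $d<0$ it is implied by
Eq.~(\ref{eq:G1}).

Write $E$ for $E_{\mu,N}$. The function $w$ is bounded, non-negative and
nondecreasing, and $Em=\mu$. Therefore
\[
E[dw]=E[(m-\mu)\{w-w(\theta_\mu)\}]+D\,Ew\ge0 .
\]
Averaging Eq.~(\ref{eq:G3}), and using Eq.~(\ref{eq:parts}) and $Ed=D$, we
obtain
\[
EG\ge(N-1)E[(m-\mu)p]-D\,Ep-\kappa D .
\]
Now $E[m-\mu\mid Y]=(Y-\mu)/(N+1)$, so
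$(N-1)E[(m-\mu)p]=\rho E[(Y-\mu)\ind_A]$. Thus
\[
EG\ge E[\{\rho(Y-\mu)-D\}\ind_A]-\kappa D,
\]
which is the claim by the choice of $A$.
\end{proof}

\begin{lemma}\label{lem:margin}
If arm $1$ dominates arm $2$ with margin $3$, then
\begin{equation}
\Big(1+\frac1{n_2}\Big)\nu_2\le\nu_1+\kappa\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Take $N=n_2$, $\rho=(N-1)/(N+1)$ and $D=(n_1+1)\Delta$. From
Eq.~(\ref{eq:nu1}), Lemma \ref{lem:order}(c) and Lemma \ref{lem:key},
\begin{align*}
(n_1+1)(\nu_1+\kappa\Delta)
&\ge E_{\mu_1,N}(\mu_1-Y-D)_++\kappa D\\
&\ge E_{\mu_1,N}\{\rho(Y-\mu_1)-D\}_+ .
\end{align*}
The margin gives $\rho N=N-2+2/(N+1)>n_1+1$. Only values $Y>\mu_1$ contribute
to the last expectation. On dividing by $n_1+1$ we therefore get
\[
\nu_1+\kappa\Delta\ge E_{\mu_1,N}\Big(\frac{Y-\mu_1}{N}-\Delta\Big)_+
\ge\frac1N E_{\mu_2,N}(Y-\mu_1-N\Delta)_+=\frac{N+1}{N}\,\nu_2 ,
\]
where the last two steps use Lemma \ref{lem:order}(a) and Eq.~(\ref{eq:nu2}).
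\end{proof}

We can now give the main result.

\begin{theorem}\label{thm:main}
Fix a regular exponential family, $k\ge2$, $\gamma$, $T$ and $t$, and let
$r\ge3$. There is a state in which KG chooses an arm dominated with margin $r$
if and only if
\[
H\kappa>1 .
\]
Moreover, if $H\kappa>1$ then there are $\mu\in I$ and $d,\varepsilon,n_0>0$
such that KG chooses a dominated arm in every state of the form
\begin{equation}\label{eq:states}
(\mu_1,n_1)=(\mu,n),\qquad
(\mu_b,n_b)=\Big(\mu-\frac d{n+1},\,n'\Big),\quad2\le b\le k,
\end{equation}
with $n\ge n_0$ and $n<n'\le(1+\varepsilon)n$.
\end{theorem}

\begin{proof}
Suppose that $H\kappa\le1$ and that arm $1$ dominates arm $2$ with margin $3$.
If $H=0$ or $\nu_2=0$, then $H(\nu_2-\nu_1)\le0<\Delta$. Otherwise Lemma
\ref{lem:margin} gives $H(\nu_2-\nu_1)<H\kappa\Delta\le\Delta$. By Lemma
\ref{lem:reduce}(a), KG does not choose arm $2$.

Now suppose that $H\kappa>1$. Choose $\mu$ and $d$ with
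$HS_{\theta_\mu}(d)>1$. By continuity there is $\varepsilon>0$ such that
\[
B:=E_{\theta_\mu}\Big(\frac{Y-\mu}{1+\varepsilon}-d\Big)_+
-E_{\theta_\mu}(\mu-Y-d)_+>\frac dH .
\]
Consider a state as in Eq.~(\ref{eq:states}), with $n$ large enough that
$\mu_2\in I$. Here $\Delta=d/(n+1)$. Eq.~(\ref{eq:nu1}) and Lemma
\ref{lem:order}(b) give
\[
(n+1)\nu_1\le E_{\theta_\mu}(\mu-Y-d)_++E_{\mu,n}|m-\mu| .
\]
Since $(n'+1)/(n+1)\le1+\varepsilon$ and $\mu_2<\mu$, parts (c) and (b) of
Lemma \ref{lem:order} give
\begin{align*}
(n+1)\nu_2&=E_{\mu_2,n'}\Big\{\frac{n+1}{n'+1}(Y-\mu_2)-d\Big\}_+
\ge E_{\theta_{\mu_2}}\Big(\frac{Y-\mu}{1+\varepsilon}-d\Big)_+\\
&\ge E_{\theta_\mu}\Big(\frac{Y-\mu}{1+\varepsilon}-d\Big)_+-\frac d{n+1}.
\end{align*}
Hence
\[
(n+1)(\nu_2-\nu_1)\ge B-\frac{d}{n+1}-E_{\mu,n}|m-\mu| .
\]
The right side does not involve $n'$, and by Lemma \ref{lem:parts}(b) it
exceeds $d/H$ for all large $n$. Then $H(\nu_2-\nu_1)>\Delta$ and Lemma
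\ref{lem:reduce}(b) applies. Any margin $r$ is obtained by taking $n'=n+r$ and
$n\ge\max(n_0,r/\varepsilon)$.
\end{proof}

For $T=\infty$ the condition is $\gamma>1/(1+\kappa)$. For $\gamma=1$ it is
$(T-t-1)\kappa>1$. Above the threshold, the dominated arm can have a fixed
proportion more data than its rival, however well both are known.

\subsection{Small margins}

The same threshold governs dominated actions of any margin, apart from those
on arms of bounded weight.

\begin{theorem}\label{thm:small}
If $H\le1$, then KG never chooses a dominated arm. If $H\kappa<1$, then it
never chooses a dominated arm whose weight is at least
\[
N^*(H)=\frac{3H^2}{(1-H\kappa)^2}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce}(a) we may take $n_1=n_2=N$, the weight of the
dominated arm. Put $\bar\mu=(\mu_1+\mu_2)/2$ and $d=(N+\frac12)\Delta$.
Eqs.~(\ref{eq:nu1}) and (\ref{eq:nu2}) become
\begin{align*}
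(N+1)\nu_1&=E_{\mu_1,N}(Y-\bar\mu+d)_+-(N+1)\Delta,\\
(N+1)\nu_2&=E_{\mu_2,N}(Y-\bar\mu-d)_+ .
\end{align*}
Replacing both expectations by $E_{\bar\mu,N}$ cannot raise the first or lower
the second, by Lemma \ref{lem:order}(a). Therefore
\[
\frac{\nu_2-\nu_1}{\Delta}\le1-\Big(1-\frac1{2N+2}\Big)J,\qquad
J=\frac1d\int_{-d}^dP_{\bar\mu,N}(Y>\bar\mu+z)\,dz .
\]
As $J>0$ we have $\nu_2-\nu_1<\Delta$, which proves the first claim. Lemma
\ref{lem:parts}(c) and Eq.~(\ref{eq:S}) give $J\ge1-\kappa-\sqrt{2/N}$. Using
$2N+2\ge4\sqrt N$ and $\sqrt2+\frac14<\sqrt3$, we obtain
\[
\frac{\nu_2-\nu_1}{\Delta}\le\kappa+\sqrt{\frac2N}+\frac1{2N+2}
<\kappa+\sqrt{\frac3N}.
\]
For $H>0$ the right side is at most $1/H$ when $N\ge N^*(H)$.
\end{proof}

\begin{corollary}\label{cor:count}
Let $H_0$ be the value of $H$ at time $0$. If $H_0\kappa<1$, then from any
initial state and along every sample path KG takes at most
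$k\lceil N^*(H_0)\rceil$ dominated actions.
\end{corollary}

\begin{proof}
We have $N^*(H)\le N^*(H_0)$ at all times, and each pull raises the weight of
the chosen arm by one.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:small} also give an equivalence with no
margin in it. There is a fixed $H$ for which KG chooses dominated arms of
arbitrarily large weight if and only if $\kappa>0$.

\subsection{Families with positive skewness index}

The condition $\kappa>0$ is a precise form of the suggestion in \cite{efg}
about heavy upper tails. It turns out to be very weak.

\begin{theorem}\label{thm:positive}
Each of the following implies that $\kappa>0$, and hence that for large $H$ the
KG policy takes dominated actions of every margin:
\begin{enumerate}
\item[(a)] $\Omega$ is bounded below;
\item[(b)] $\Theta$ is bounded above;
\item[(c)] the family is not Gaussian, and $E_\theta Z^3\ge0$ for at least one
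$\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\kappa=0$. Since $z_+^3=6\int_0^\infty x(z-x)_+\,dx$,
\begin{equation}\label{eq:third}
\psi'''(\theta)=E_\theta Z^3=6\int_0^\infty x^2S_\theta(x)\,dx\le0 .
\end{equation}
So $\psi''$ is positive and nonincreasing. Then $\psi$ cannot diverge at a
finite upper end of $\Theta$, which rules out (b).

If $\Omega$ were bounded below, $\Theta$ would be unbounded below. Fixing
$\theta_0$ and letting $\theta\to-\infty$ would give
$m(\theta)\le m(\theta_0)-\psi''(\theta_0)(\theta_0-\theta)\to-\infty$. This
contradiction rules out (a).

Finally, let $E_{\theta_0}Z^3\ge0$. By Eq.~(\ref{eq:third}) the continuous
non-positive function $S_{\theta_0}$ is identically zero. Taking right
derivatives of $xS_{\theta_0}(x)$ shows that $Z$ is symmetric under
$P_{\theta_0}$. Its cumulant generating function is then even, so
$\psi''(\theta_0+u)=\psi''(\theta_0-u)$. Being also nonincreasing, $\psi''$ is
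constant and the family is Gaussian. This rules out (c).
\end{proof}

Case (a) contains the theorem of \citet{efg}. Case (c) covers every
non-Gaussian family with a symmetric member, such as those generated by the
Laplace density, the logistic density or a density proportional to $e^{-y^4}$.
These have support $\mathbb R$, so their knowledge gradients are never zero.

\subsection{Examples}

\subsubsection{Bernoulli and other count rewards}

Suppose that $\Omega$ has a least point $y_0$ which is an atom. As
$\theta\to-\infty$, dominated convergence gives $P_\theta(Y>y_0)\to0$. With
$d=m(\theta)-y_0$, Eq.~(\ref{eq:S}) gives $S_\theta(d)\ge1-2P_\theta(Y>y_0)$.
Hence $\kappa=1$. By Theorems \ref{thm:main} and \ref{thm:small}, dominated
actions are possible if and only if $H>1$, with no restriction on the margin.
For Bernoulli, binomial, Poisson and negative binomial rewards over an infinite
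horizon, the exact condition is therefore $\gamma>1/2$.

\subsubsection{Exponential rewards}

By scaling it is enough to compute $S_\theta$ when the mean is one. We find
\[
S_\theta(d)=1-\frac{2\sinh d}{ed}\quad(d\le1),\qquad
S_\theta(d)=\frac{e^{-1-d}}d\quad(d\ge1).
\]
This is decreasing in $d$, so $\kappa=1-2/e$. Again no margin is needed.

\begin{proposition}
With Exponential rewards, KG chooses a dominated arm in some state if and only
if $H>e/(e-2)$. For $T=\infty$ this means $\gamma>e/(2e-2)\approx0.791$, and
for $\gamma=1$ it means $T-t\ge5$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:main} and Lemma \ref{lem:reduce}(a), it remains to show
that $\nu_2-\nu_1<\kappa\Delta$ when $n_1=n_2=n$. Scale so that $\mu_2=1$ and
$\mu_1=x>1$, and put $q=n/(n+1)$. For $c\ge0$,
\[
P_{\mu,n}(Y>c)=\Big(1+\frac c{n\mu}\Big)^{-n-1},\qquad
E_{\mu,n}(Y-c)_+=\mu\Big(1+\frac c{n\mu}\Big)^{-n}.
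\]
Thus $(n+1)\nu_2=q^nx^{-n}$. If $x\le1+1/n$, then also
$(n+1)\nu_1=q^nx^{n+1}-(n+1)(x-1)$, and so
\[
\frac{\nu_2-\nu_1}{\Delta}=1-\frac{q^n(x^{n+1}-x^{-n})}{(n+1)(x-1)}
\le1-q^n\,\frac{2n+1}{n+1}.
\]
The inequality holds because $x^{n+1}-x^{-n}$ is convex on $[1,\infty)$. The
quantity $q^n(2n+1)/(n+1)$ tends to $2/e$ as $n\to\infty$, and its logarithmic
derivative is $(n+\frac12)^{-1}-\log(1+1/n)<0$. It therefore exceeds $2/e$, as
required. For $x\ge1+1/n$ we have $\nu_1=0$ and $\nu_2/\Delta$ is decreasing in
$x$, so the bound persists.
\end{proof}

\subsubsection{Gaussian rewards}

Call a family \emph{safe} if KG takes no dominated action of any margin, for
any $k,\gamma,T$ and state. By Lemma \ref{lem:reduce}(a), a family is safe if
$\nu_2\le\nu_1$ whenever $n_1=n_2$. For Gaussian rewards the law of $Y-\mu$ is
symmetric and free of $\mu$, so equal weights give $\nu_1=\nu_2$. Gaussian
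families are thus safe, as was noted in \cite{efg}. We now have a converse.

\begin{corollary}\label{cor:gauss}
The families of $Y$ and of $-Y$ are both safe if and only if they are Gaussian.
\end{corollary}

\begin{proof}
At any given parameter, one of $Y$ and $-Y$ has a non-negative third central
moment. Apply Theorem \ref{thm:positive}(c) to that one.
\end{proof}

A characterisation of the Gaussian family in a similar spirit, by means of
medians, is given by \citet{letac}.

\section{Families with skewness index zero}
\label{sec:safe}

If $\kappa=0$, KG never takes a dominated action of margin $3$. In this section
we show that several non-Gaussian families avoid the smaller margins too, and
that one does not. It is convenient to describe the safe families in terms of
the \emph{cost} $X=-Y$.

\subsection{Two classes of safe families}

We shall use a one-sided form of the crossing criterion.

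\begin{lemma}\label{lem:cross}
Suppose that $(1+|w|)u(w)$ is integrable on $(x_0,\infty)$ and that
$\int_{x_0}^\infty(w-x_0)u(w)\,dw=0$. Suppose also that, for some $w_0\ge x_0$,
we have $u\le0$ on $(x_0,w_0)$ and $u\ge0$ on $(w_0,\infty)$. Then
$\int_x^\infty(w-x)u(w)\,dw\ge0$ for all $x\ge x_0$.
\end{lemma}

\begin{proof}
As a function of $x$, the integral is non-negative on $[w_0,\infty)$, concave
on $[x_0,w_0]$ and zero at $x_0$.
\end{proof}

\begin{proposition}\label{prop:gamma}
If costs are Gamma with known shape $\alpha>0$, then the family is safe.
\end{proposition}

\begin{proof}
Let $n_1=n_2=n$ and $q=n/(n+1)$. In state $(\mu,n)$ the rate of $X$ has a Gamma
prior with shape $n\alpha+1$ and rate $n|\mu|$. Hence $n|\mu|/(n|\mu|+X)$ has
the $\mathrm{Beta}(n\alpha+1,\alpha)$ law. It follows that $\mu^+=\mu W$, where
$EW=1$ and $W$ has density
\[
f(w)=c\,w^{-n\alpha-2}(1-q/w)^{\alpha-1},\qquad w>q,
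\]
which is free of $\mu$. Scale so that $\mu_1=-1$ and $\mu_2=-x$, with $x>1$.
Then $\nu_1=E(W-x)_+$. The substitution $w\mapsto1/w$ gives
\[
\nu_2=E(1-xW)_+=\int_x^\infty(w-x)\tilde f(w)\,dw,
\]
where $\tilde f(w)=w^{-3}f(1/w)$. This equals
$c\,w^{n\alpha-1}(1-qw)^{\alpha-1}$ for $w<1/q$ and is zero for $w>1/q$. For
$0<s<-\log q$,
\[
\log\frac{f(e^s)}{\tilde f(e^s)}
=-(2n\alpha+1)s+2(\alpha-1)\sum_{j\ge1}\frac{q^j\sinh(js)}{j}.
\]
The right side is negative if $\alpha\le1$. If $\alpha>1$ it is convex and
vanishes at $s=0$. In both cases $u=f-\tilde f$ has the sign pattern of Lemma
\ref{lem:cross} with $x_0=1$. Also
$\int_1^\infty(w-1)u(w)\,dw=E(W-1)_+-E(1-W)_+=0$. The lemma gives
$\nu_1\ge\nu_2$.
\end{proof}

The second class is defined by the property which reliability theory calls
\emph{new worse than used in expectation} (\citet{barlow}).

\begin{proposition}\label{prop:nwue}
Suppose that $X\ge0$ and that, for all $\theta$ and all $x\ge0$,
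\begin{equation}\label{eq:nwue}
E_\theta(X-x)_+\ge E_\theta(X)\,P_\theta(X>x).
\end{equation}
Then the family is safe.
\end{proposition}

\begin{proof}
Let $n_1=n_2=n$ and $q=n/(n+1)$, and scale so that $\mu_1=-1$. Put
\[
\Lambda(x)=E_{\mu_1,n}(X-x)_+,\qquad u=1-n\Delta,\qquad v=1+(n+1)\Delta .
\]
Then $(n+1)\nu_1=\Lambda(v)$ and $(n+1)\nu_2=E_{\mu_2,n}(u-X)_+$. The latter is
zero if $u\le0$, so assume that $\Delta<1/n$. By Lemma \ref{lem:order}(a),
\[
(n+1)\nu_2\le E_{\mu_1,n}(u-X)_+=\Lambda(u)-n\Delta .
\]
It is thus enough to prove that $\delta:=\Lambda(u)-\Lambda(v)\le n\Delta$.

Average Eq.~(\ref{eq:nwue}) over the prior. The posterior mean cost is
$(n+X)/(n+1)$, so
\[
(n+1)\Lambda(x)\ge E_{\mu_1,n}[(n+X)\ind\{X>x\}]
=\Lambda(x)+(n+x)P_{\mu_1,n}(X>x).
\]
The function $\Lambda$ is Lipschitz, with $\Lambda'(x)=-P_{\mu_1,n}(X>x)$
almost everywhere. Hence $(n+x)^n\Lambda(x)$ is nondecreasing, and
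\begin{equation}\label{eq:Lam}
\Lambda(v)\ge\Lambda(u)\Big(\frac{1-q\Delta}{1+\Delta}\Big)^n
\ge\Lambda(u)\,\frac{1-n\Delta}{1+nq\Delta}.
\end{equation}
To check the second inequality, note that both multipliers of $\Lambda(u)$
equal one at $\Delta=0$. Their logarithmic derivatives are, respectively,
\[
\frac{-n(1+q)}{(1-q\Delta)(1+\Delta)}\qquad\text{and}\qquad
\frac{-n(1+q)}{(1-n\Delta)(1+nq\Delta)}.
\]
For $0\le\Delta<1/n$ the first denominator is at least one and the second lies
in $(0,1]$.

Suppose that $\delta>n\Delta$. Since $\Lambda$ is convex and $\Lambda(0)=1$,
\[
\Lambda(u)\le1-\frac{u\delta}{v-u}<1-\frac{nu}{2n+1}=\frac{1+nq\Delta}{1+q}.
\]
Eq.~(\ref{eq:Lam}) then gives
$\delta\le\Lambda(u)\,n(1+q)\Delta/(1+nq\Delta)<n\Delta$, a contradiction.
\end{proof}

\subsection{Quadratic variance functions}

\citet{morris} proved that if the variance of a natural exponential family is a
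polynomial of degree at most two in the mean, then the family is an affine
image of a Gaussian, Poisson, Gamma, binomial, negative binomial or generalised
hyperbolic secant family. The affine map may be decreasing. For this class we
can decide safety in every case.

\begin{theorem}\label{thm:morris}
For a family with quadratic variance function the following are equivalent:
\begin{enumerate}
\item[(a)] the family is safe;
\item[(b)] $\kappa=0$;
\item[(c)] after an increasing affine transformation, the costs are Gaussian,
Gamma of any shape, or negative binomial of size $\alpha\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that (a) implies (b).

Assume (b). Theorem \ref{thm:positive}(a) excludes Poisson, Gamma, binomial and
negative binomial rewards, and also binomial costs. Generalised hyperbolic
secant families have bounded $\Theta$, so Theorem \ref{thm:positive}(b)
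excludes them with either sign. There remain Poisson costs, and negative
binomial costs of size $\alpha>1$. At mean one these have $P_\theta(X=0)$ equal
to $e^{-1}$ and $(1+1/\alpha)^{-\alpha}$ respectively, and both are below
$1/2$. By continuity there is a $\theta$ with $E_\theta X<1$ and
$P_\theta(X=0)<1/2$. For this $\theta$, Eq.~(\ref{eq:S}) gives
\[
\lim_{d\downarrow0}S_\theta(d)=P_\theta(Z<0)-P_\theta(Z>0)
=1-2P_\theta(X=0)>0 .
\]
So these families are excluded too, and (c) holds.

Assume (c). The Gaussian and Gamma cases have been treated. For negative
binomial costs, the ratio $P_\theta(X=j+1)/P_\theta(X=j)$ is proportional to
$(j+\alpha)/(j+1)$, which is nondecreasing in $j$ when $\alpha\le1$. Hence the
law of $X-j$ given $X\ge j$ exceeds that of $X$ in the likelihood ratio order.
For $x\ge0$ and $j=\lfloor x\rfloor+1$ we obtain
\[
E_\theta(X-x)_+\ge E_\theta[(X-j)\ind\{X\ge j\}]\ge E_\theta(X)P_\theta(X>x).
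\]
Proposition \ref{prop:nwue} now gives (a).
\end{proof}

\subsection{Truncated Gaussian rewards}

Outside the quadratic class, $\kappa=0$ does not imply safety. The margin in
Theorem \ref{thm:main} therefore cannot simply be removed, and the bound in
Theorem \ref{thm:small} must depend on $H$ even when $\kappa=0$.

\begin{proposition}\label{prop:trunc}
Let $P_\theta$ be the $N(\theta,1)$ law conditioned on $(-\infty,0]$. Then
$\kappa=0$. Nevertheless, for every $n>0$ there is a state with $n_1=n$ in
which KG chooses an arm dominated by arm $1$ for all large $H$.
\end{proposition}

\begin{proof}
Here $\Theta=\mathbb R$, $I=(-\infty,0)$ and $m=m(\theta)<\min(\theta,0)$. Let
$f$ be the Lebesgue density of $P_\theta$. For $0<z<-m$ we have
$f(m+z)/f(m-z)=e^{2z(\theta-m)}>1$, while $f(m+z)=0$ for $z>-m$. Lemma
\ref{lem:cross}, with $x_0=0$ and $u(z)=f(m-z)-f(m+z)$, gives $S_\theta\le0$.
Thus $\kappa=0$.

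Take $n_1=n_2=n$, $\mu_1=\mu<-n$ and $\mu_2=\mu-1$, and put $D=n+1$. Let $\Phi$
be the standard normal distribution function and $Q(\theta)=1/\Phi(-\theta)>1$.
Write $E^0_i$ for expectation in the untruncated model
$\theta\sim N(\mu_i,1/n)$, $Y\mid\theta\sim N(\theta,1)$. Define
\[
\epsilon_i=E_i^0[Q^n-1],\qquad G=E_1^0(\mu-D-Y)_+,\qquad
\eta=E_1^0[(Q^{n+1}-1)(\mu-D-Y)_+].
\]
The constant $G>0$ does not depend on $\mu$. Relative to the untruncated model,
the law of $(\theta,Y)$ for arm $i$ has density
$Q^{n+1}\ind\{Y\le0\}/(1+\epsilon_i)$. Since $\mu_2+D<0$,
\begin{align*}
D\nu_1&=\frac{G+\eta}{1+\epsilon_1},\\
D\nu_2&=E_{\mu_2,n}(\mu_2+D-Y)_+-D\ge\frac{G+D}{1+\epsilon_2}-D .
\end{align*}
Consequently
\begin{equation}\label{eq:trunc}
D(\nu_2-\nu_1)\ge\frac{G\epsilon_1-\eta}{1+\epsilon_1}-(G+D)\epsilon_2 .
\end{equation}

Let $\mu\to-\infty$. Then $\epsilon_1\to0$ by dominated convergence, and we
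claim that $\epsilon_2$ and $\eta$ are $o(\epsilon_1)$. Fix $R>0$ and split
their defining expectations at $\theta=\mu+R$.

As $Q$ is increasing,
$\epsilon_1\ge\{Q(\mu+R+1)^n-1\}\Phi(-\sqrt n(R+1))$. As $x\to-\infty$ we have
$Q(x)^j-1\sim j\Phi(x)$ for each $j>0$, and $\Phi(x)/\Phi(x+1)\to0$. So the
region $\theta\le\mu+R$ contributes $o(\epsilon_1)$ to both $\epsilon_2$ and
$\eta$.

On $\theta>\mu+R$, the density of $N(\mu-1,1/n)$ is at most $e^{-nR}$ times
that of $N(\mu,1/n)$. This region therefore contributes at most
$e^{-nR}\epsilon_1$ to $\epsilon_2$. Cauchy's mean value theorem gives
$Q^{n+1}-1\le(1+1/n)Q(Q^n-1)$. The factor $Q$ converts the untruncated
conditional expectation of $(\mu-D-Y)_+$ into $E_\theta(\mu-D-Y)_+$, which is
nonincreasing in $\theta$. Evaluating it at $\theta=\mu+R$, we find that this
region contributes at most
\[
(1+1/n)\,\epsilon_1\,Q(\mu+R)\,E(\xi-R)_+
\]
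to $\eta$, where $\xi\sim N(0,1)$. Letting $\mu\to-\infty$ and then
$R\to\infty$ proves the claim.

By Eq.~(\ref{eq:trunc}), $\nu_2>\nu_1$ for some $\mu$. By dominated convergence
$\nu_2$ is continuous in $n_2$, so this remains true for $n_2$ slightly above
$n$. Lemma \ref{lem:reduce}(b) then applies for all large $H$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Dominated actions under KG are governed by the skewness of the reward family,
and a lower bound on the support is only one way in which that skewness can
arise. For any margin of three or more, such actions are possible exactly when
$H\kappa>1$. They then occur at all large weights. When $H\kappa<1$, the number
of dominated actions of any margin is bounded along every sample path. Every
non-Gaussian family is affected, either as a model for rewards or as a model
for costs. Safeguards such as the KG variants of \citet{efg} are therefore
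relevant well beyond rewards which are bounded below.

No margin is needed for Exponential rewards or for rewards with an atom at
their minimum, nor in deciding which families with quadratic variance function
are safe. Proposition \ref{prop:trunc} shows that some margin is needed in
general. We have not determined whether the margin of three in Theorem
\ref{thm:main} can be lowered to one, which would cover every dominated action
among arms that start with equal weights.

\end{document}
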